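\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{How much additivity is needed in sharing the revenues from broadcasting sports leagues?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far additivity can be weakened in the characterizations of anonymous broadcasting rules by Berganti\~{n}os and Moreno-Ternero. Take a double round-robin league with $n\geq 5$ teams and $m=n(n-1)$ games, and require additivity only across some prescribed cuts of the season into two sets of games. We identify exactly the families of cuts that force every anonymous and homogeneous rule to be fully additive. One cut can be enough. For each such family we determine, up to a universal constant factor, the largest ratio between a rule's departure from game-by-game payment and its failure of additivity across the cuts. For even $n$ and the cut after $t$ matchdays of the first round robin, this ratio has order $\log n+n/t$, whatever the calendar. At mid-season it is $\log_2 m+O(1)$, and testing additivity on all sums of problems lowers it by at most an additive constant. The lower bounds come from explicit rules satisfying null team, non-negativity, maximum aspirations and home (or away) order preservation. Other rules give lower bounds of the same order under essential team.
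\end{abstract}

\newpage

\section{Introduction}

A sports season lasts many months, and clubs have bills to pay before it ends. A league that sells its broadcasting rights collectively may therefore distribute the revenue of the games already played at some date, and the remaining revenue after the last game. Clubs can reasonably ask that the two payments add up to what a single final payment would have given them.

The \textit{broadcasting problem} of Berganti\~{n}os and Moreno-Ternero (2020a) is a natural setting in which to study this request. Each team hosts each other team once, and a rule converts the audiences of the games into payments. The request is then a small part of \textit{additivity}, the axiom that asks for the same consistency for \emph{every} way of writing an audience matrix as a sum of two others.

Additivity carries much of the weight in this literature. Together with \textit{anonymity}, it yields the \textit{general rules}, which are linear in home, away and total audience (Berganti\~{n}os and Moreno-Ternero, 2023a). Our point of departure is Berganti\~{n}os and Moreno-Ternero (2023b), henceforth BMT. They add further axioms to this pair and obtain the (generalized) split rules, concede-and-divide, and the extended $EC$, $UC$ and $UE$ rules. They also show by examples that additivity cannot simply be deleted. This leaves two questions. Which of the additivity identities are needed? And how accurately must they hold?

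We answer both questions for identities that cut the season into two sets of games, in leagues with $n\geq 5$ teams. Rules are assumed to be anonymous and homogeneous. Given a family $\cS$ of cuts, we define a number $\kappa(\cS)$ by simple counting. It records how evenly the cuts can divide the whole season, the home games of a team, and the away games of a team.

First, additivity across $\cS$ implies full additivity if and only if $\kappa(\cS)$ is finite and some cut separates some game from its return game. Thus one interim settlement, even right after the opening game, can replace additivity in all the characterizations of BMT. For concede-and-divide, finiteness of $\kappa(\cS)$ alone is necessary and sufficient.

Second, cuts that are equivalent in this logical sense differ greatly in robustness. Suppose that settling across a cut moves at most a fraction $\delta$ of the revenue. If $\cS$ meets the condition above, the rule differs from its game-by-game version, which is a general rule, by at most a fraction $K(\cS)\delta$ of the revenue. With $m=n(n-1)$, we prove that the best factor satisfies
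\begin{equation*}
\max\left\{\log_2 m-3,\ \frac{\kappa(\cS)}{240}\right\}\ \leq\ K(\cS)\ \leq\ \log_2 m+2\kappa(\cS)+24 .
\end{equation*}
The factor has order $n^2$ for the cut after the opening game. For even $n$, it has order $n$ for the cut after the opening matchday, and it is $\log_2 m+O(1)$ at mid-season. The lower bound $\log_2 m-3$ persists if \emph{all} additivity identities are required to hold within $\delta$. Up to an additive constant, the mid-season identity is thus as effective as the entire axiom.

The other axioms in the four theorems of BMT do not improve these orders of magnitude. For each of their combinations we construct rules that satisfy those axioms exactly, stay at a constant distance from every general rule, and violate additivity across $\cS$ by only $O(1/(\log n+\kappa(\cS)))$. We also show that equal treatment of equals cannot, in general, play the part of anonymity.

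We end with the related literature. Berganti\~{n}os and Moreno-Ternero (2026) survey broadcasting problems and list the reliance on additivity as a caveat of the axiomatic results. The alternative they report replaces it by marginalist axioms (Berganti\~{n}os and Moreno-Ternero, 2020b). We know of no earlier study of additivity across prescribed cuts in this model. For the Shapley value, Kub\v{e}na and Franek (2012) treat the complementary question of how far symmetry can be weakened. Chambers and Echenique (2025) study approximate axioms in decision theory.

Some of our tools are borrowed. Logarithmic dependence on the dimension is known for approximately affine functions when all convex combinations are tested (Laczkovich, 1999; Cabello S\'{a}nchez et al., 2005). The use of entropy to build nearly linear maps goes back to Ribe (1979) and Kalton and Peck (1979), and Theorem \ref{th log} adapts it to the axioms of BMT. Our upper bound rests on a search with restricted questions (see, for other question sets, Dagan et al., 2017; Kupfer and Nisan, 2022). Its bisection step is a version, for permutations, of the usual way of finding a relevant variable of a Boolean function (e.g., Blum et al., 1995).

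Section 2 sets out the model. Section 3 proves the upper bound and deduces the characterizations. Section 4 constructs the rules that give the lower bounds. Section 5 concludes.

\section{The model}

Let $N=\{1,\dots,n\}$ be the set of teams. \textbf{Throughout, $n\geq 5$.} A \textit{game} is a pair $e=(i,j)$ of distinct teams, with \textit{host} $i$ and \textit{visitor} $j$. Its \textit{return game} is $(j,i)$. The set $E$ of games has $m=n(n-1)$ elements.

A \textit{problem} is a list of audiences $A=(a_e)_{e\in E}\in\mathbb{R}_+^E$. We write
\begin{equation*}
||A||=\sum_{e\in E}a_e,\qquad \alpha_i(A)=\sum_{j\neq i}(a_{ij}+a_{ji}).
\end{equation*}
For $F\subseteq E$, the problem $A^F$ agrees with $A$ on $F$ and is zero elsewhere. The problem $\boldsymbol{1}^e$ has audience one in game $e$ and zero elsewhere. A permutation $\sigma$ of $N$ acts on games by $\sigma(i,j)=(\sigma(i),\sigma(j))$, and hence on sets of games. In the problem $\sigma A$, game $\sigma e$ has audience $a_e$.

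For $u\in\mathbb{R}^N$, let $\mu(u)=\frac12\sum_i|u_i|$. This is a norm. If $u$ is the difference between two allocations of the same revenue, $\mu(u)$ is the amount that must change hands to pass from one to the other.

\subsection{Rules}

A \textbf{rule} $R$ assigns to each problem a vector $R(A)\in\mathbb{R}^N$ whose coordinates add up to $||A||$.

\medskip\noindent\textbf{General rules.} For real $x,y,z$ with $x+y+nz=1$,
\begin{equation*}
G_i^{xyz}(A)=x\sum_{j\neq i}a_{ij}+y\sum_{j\neq i}a_{ji}+z||A||.
\end{equation*}
Every family characterized in BMT consists of general rules. We need two of them, the \textbf{equal-split rule} and \textbf{concede-and-divide}:
\begin{equation*}
ES_i(A)=\frac{\alpha_i(A)}{2},\qquad CD_i(A)=\frac{(n-1)\alpha_i(A)-||A||}{n-2}.
\end{equation*}

The \textbf{game-by-game version} of a rule $R$ is $\overline{R}(A)=\sum_{e\in E}R(a_e\boldsymbol{1}^e)$. The distance between two rules, and the \textbf{gap} of a rule, are
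\begin{equation*}
\mathrm{dist}(R,R')=\sup_{A\neq 0}\frac{\mu(R(A)-R'(A))}{||A||},\qquad \Delta(R)=\mathrm{dist}(R,\overline{R}).
\end{equation*}

\subsection{Axioms}

Each axiom below is required for all problems and all teams. The first three are structural.

\medskip
\textbf{Anonymity} $(AN)$: $R_{\sigma(i)}(\sigma A)=R_i(A)$ for each permutation $\sigma$.

\textbf{Additivity} $(AD)$: $R(A+A')=R(A)+R(A')$.

\textbf{Homogeneity} $(HOM)$: $R(cA)=cR(A)$ for each $c\geq 0$.\footnote{Additivity implies this for rational $c$. The proofs in BMT use $R(a_e\boldsymbol{1}^e)=a_eR(\boldsymbol{1}^e)$, which is the only instance that we need. When audiences are integers, that instance follows from additivity, and the proofs of Theorem \ref{th upper} and Corollary \ref{cor char} apply unchanged.}

\medskip
The next ones are taken from BMT. A team is \textit{essential} in $A$ if it plays every game with a positive audience.

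\medskip
\textbf{Null team} $(NT)$: if $\alpha_i(A)=0$, then $R_i(A)=0$.

\textbf{Essential team} $(ET)$: if $i$ is essential in $A$, then $R_i(A)=\alpha_i(A)$.

\textbf{Non-negativity} $(NN)$: $R_i(A)\geq 0$.

\textbf{Maximum aspirations} $(MA)$: $R_i(A)\leq\alpha_i(A)$.

\textbf{Weak upper bound} $(WUB)$: $R_i(A)\leq||A||$.

\textbf{Order preservation} $(OP)$: if $a_{ik}\geq a_{jk}$ and $a_{ki}\geq a_{kj}$ for all $k\neq i,j$, then $R_i(A)\geq R_j(A)$.

\medskip
\textbf{Home order preservation} $(HOP)$ draws the same conclusion only if, in addition, $a_{ij}\geq a_{ji}$. \textbf{Away order preservation} $(AOP)$ does so only if $a_{ji}\geq a_{ij}$. Note that $OP$ implies \textit{equal treatment of equals}, which is the case where all its inequalities are equalities.

Apart from additivity, the axioms of each statement in Theorems 1--4 of BMT are contained in one of the lists
\begin{align*}
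L_1&=\{AN,HOM,NT,NN,MA,WUB,HOP\},\\
L_2&=\{AN,HOM,NT,NN,MA,WUB,AOP\},\\
L_3&=\{AN,HOM,ET\}.
\end{align*}

We now weaken additivity. A \textbf{cut} is a set $S$ of games with $\emptyset\neq S\neq E$. Let $\cS$ be a nonempty family of cuts, possibly a single one.

\medskip
\textbf{Additivity across $\cS$} ($\cS$-$AD$): $R(A)=R(A^S)+R(A^{E\setminus S})$ for each $S\in\cS$.

\medskip
We measure the failures of $\cS$-$AD$ and of $AD$ by the \textbf{defects}
\begin{align*}
\delta_{\cS}(R)&=\sup_{S\in\cS,\ A\neq 0}\frac{\mu\left(R(A)-R(A^S)-R(A^{E\setminus S})\right)}{||A||},\\
\delta(R)&=\sup_{A+A'\neq 0}\frac{\mu\left(R(A+A')-R(A)-R(A')\right)}{||A+A'||}.
\end{align*}
Clearly, $\delta_{\cS}(R)\leq\delta(R)$. The \textbf{amplification factor} $K(\cS)$ is the least $K$ such that $\Delta(R)\leq K\delta_{\cS}(R)$ for all anonymous and homogeneous rules. It is infinite if there is no such number.

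The \textit{minority} of a cut $S$ in a set $F$ of games is $\min\{|F\cap S|,|F\setminus S|\}$. Taking maxima over all cuts in $\cS$ and all teams, let
\begin{itemize}
\item $s$ be the largest minority in $E$;
\item $h$ be the largest minority in the set of home games of one team;
\item $v$ be the largest minority in the set of away games of one team.
\end{itemize}
Define
\begin{equation*}
\kappa=\kappa(\cS)=\frac{m}{s}+\frac{n}{h}+\frac{n}{v},
\end{equation*}
with $\kappa=\infty$ if $h=0$ or $v=0$. We call $\cS$ \textbf{paired} if each of its cuts is closed under taking return games. We call it \textbf{separating} if $\kappa<\infty$ and it is not paired.

\begin{example}
Let $n$ be even. For families consisting of one cut we have:
\begin{center}\small\upshape
\begin{tabular}{lccccc}
Cut & $s$ & $h$ & $v$ & $\kappa$ & Separating\\ \hline
One game & $1$ & $1$ & $1$ & $\Theta(n^2)$ & yes\\
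One game and its return game & $2$ & $1$ & $1$ & $\Theta(n^2)$ & no\\
One matchday ($n/2$ disjoint games) & $\frac n2$ & $1$ & $1$ & $\Theta(n)$ & yes\\
All home games of $n/2$ teams & $\frac m2$ & $0$ & $\frac n2-1$ & $\infty$ & no\\
The previous cut plus one game & $\frac m2-1$ & $1$ & $\frac n2-1$ & $\Theta(n)$ & yes
\end{tabular}
\end{center}
\end{example}

The following observation shows that, for anonymous and homogeneous rules, the gap is the distance to the general rules up to a factor of two. Its first part is the standard argument of Berganti\~{n}os and Moreno-Ternero (2023a).

\begin{proposition}\label{prop gap}
Let $R$ be anonymous.

$(1)$ If $R$ is homogeneous, then $\overline{R}$ is a general rule.

$(2)$ For each general rule $G$, $\mathrm{dist}(R,G)\geq\Delta(R)/2$.
\end{proposition}

\begin{proof}
$(1)$ By anonymity, $R(\boldsymbol{1}^e)$ gives some $x'$ to the host, $y'$ to the visitor and $z$ to each other team, and these numbers do not depend on $e$. By homogeneity, $\overline{R}=G^{x'-z,\,y'-z,\,z}$.

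$(2)$ Anonymity gives $R(0)=0$. As $G$ is additive,
\begin{equation*}
\mu\left(\overline{R}(A)-G(A)\right)\leq\sum_e\mu\left(R(a_e\boldsymbol{1}^e)-G(a_e\boldsymbol{1}^e)\right)\leq\mathrm{dist}(R,G)\,||A||.
\end{equation*}
The triangle inequality then yields $\Delta(R)\leq 2\,\mathrm{dist}(R,G)$.
\end{proof}

\section{Characterizations with less additivity}

We start with the quantitative statement. The characterizations are its case of zero defect.

\begin{theorem}\label{th upper}
Let $R$ be anonymous.

$(1)$ If $\cS$ is separating, then
\begin{equation*}
\Delta(R)\leq\left(\log_2 m+2\kappa+24\right)\delta_{\cS}(R).
\end{equation*}

$(2)$ If $R$ satisfies essential team, then $\overline{R}=CD$, and the same inequality holds whenever $\kappa<\infty$.
\end{theorem}

\begin{proof}
The idea is to take the season apart using relabeled cuts. Each use costs at most the defect times the revenue being divided. The total cost is therefore governed by the length of a search for a hidden game.

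A \textit{copy} is a set $\sigma S$, where $S\in\cS$ and $\sigma$ is a permutation. Apply the definition of the defect to $\sigma^{-1}A$ and use anonymity. For each copy $C$ and each problem $A$ we get
\begin{equation}\label{eq copy}
\mu\left(R(A)-R(A^C)-R(A^{E\setminus C})\right)\leq\delta_{\cS}(R)\,||A||.
\end{equation}

Fix $A\neq 0$, and draw a hidden game $e$ with probability $a_e/||A||$. A \textit{question} asks whether the hidden game belongs to a copy of our choice. A finite adaptive search is a binary tree. Label each node with the set $F$ of games that have positive audience and are consistent with the answers so far, and stop whenever $F$ is empty. A node is reached with probability $||A^F||/||A||$. Applying (\ref{eq copy}) to $A^F$ at each internal node and adding up, we obtain
\begin{equation}\label{eq tree}
\mu\Big(R(A)-\sum_{F\text{ a leaf}}R(A^F)\Big)\leq\delta_{\cS}(R)\,||A||\,q,
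\end{equation}
where $q$ is the expected number of questions. Assume that $\kappa<\infty$. We build a search in four stages.

\medskip\noindent\textit{Stage 1: obtaining two different answers.} Choose $S\in\cS$ whose minority in $E$ is $s$, and ask about $S$. For a uniformly random $\sigma$, each game lies in $\sigma S$ with probability at least $s/m$, and outside it with probability at least $s/m$. Hence, whatever the current set $F$, there is a copy of $S$ for which the answer differs from the first answer with conditional probability at least $s/m$. Ask about such a copy, and repeat until a different answer is obtained. Each unsuccessful attempt strictly shrinks $F$, so this stage is finite. Its expected length is at most $1+m/s$.

\medskip\noindent\textit{Stage 2: bisection.} We now have copies $\sigma S$ and $\tau S$ with different answers. Write $\tau\sigma^{-1}=\pi_p\cdots\pi_1$, where $p\leq n-1$ and each $\pi_r$ transposes two teams moved by $\tau\sigma^{-1}$. Put $C_0=\sigma S$ and $C_r=\pi_rC_{r-1}$, so that $C_p=\tau S$. With at most $\lceil\log_2(n-1)\rceil$ questions, binary search finds an $r$ for which $C_{r-1}$ and $C_r$ have different answers.

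Let $\pi_r$ transpose $k$ and $l$. A game involving neither team is fixed by $\pi_r$, so it belongs to both copies or to neither. Thus $k$ or $l$ plays the hidden game.

\medskip\noindent\textit{Stage 3: locating the opponent.} Choose a cut $S\in\cS$ and a team $u$ at which $h$ is attained. Divide the teams $j\neq u$ into two groups, according to whether $(u,j)\in S$. One group, $P$, has $h$ members. The other, $Q$, has at least $(n-1)/2$. Fix $w\in Q$, and consider permutations $\sigma$ with $\sigma(u)=k$ and $\sigma(w)=l$.

We can choose $\lceil(n-2)/h\rceil$ of them so that the sets $\sigma(P)$ cover $N\setminus\{k,l\}$. We can choose three so that the sets $\sigma(Q\setminus\{w\})$ cover it too, because $3(n-3)/2\geq n-2$. Ask about this batch of at most $n/h+4$ copies $\sigma S$. If the hidden game is $(k,j)$ with $j\neq l$, then $\sigma^{-1}(j)\in P$ for one member of the batch and $\sigma^{-1}(j)\in Q$ for another. So both answers occur.

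Ask a second batch with $k$ and $l$ exchanged. Ask two more, built in the same way from away games, using a cut and a team at which $v$ is attained. In all, these are at most $2n/h+2n/v+16$ questions.

If the answers are constant within each batch, the hidden game is $(k,l)$ or $(l,k)$. Otherwise, some batch contains permutations $\sigma$ and $\tau$ with different answers, and $\tau\sigma^{-1}$ fixes both $k$ and $l$. Repeating Stage 2 with them yields $k',l'\notin\{k,l\}$ such that $k'$ or $l'$ plays the hidden game. That game then has one team in $\{k,l\}$ and the other in $\{k',l'\}$. In either case, at most eight candidates remain.

\medskip\noindent\textit{Stage 4: separating the candidates.} Let $e$ and $e'$ be distinct games that are not return games of each other. We claim that some copy contains exactly one of them. If they have the same host, this follows from $h\geq 1$ by relabeling. If they have the same visitor, it follows from $v\geq 1$.

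In the remaining cases we may assume, after exchanging $e$ and $e'$ if necessary, that the visitor $j$ of $e'$ does not play $e$. As $n\geq 5$, some team $j'$ plays neither game. Let $e''$ be $e'$ with its visitor replaced by $j'$. Some copy $C$ separates $e'$ from $e''$, so it separates $e$ from one of them. If that one is $e'$, we are done. If it is $e''$, apply to $C$ the transposition of $j$ and $j'$, which fixes $e$ and exchanges $e'$ and $e''$. This proves the claim.

If $\cS$ is not paired, relabeling also gives a copy that separates any given game from its return game. We now keep asking about copies that separate two remaining candidates, as long as there are any. This takes at most seven questions.

\medskip
Since $(n-1)^2\leq m$ and $m/s\geq 2$, the four stages give
\begin{equation*}
q\leq 1+\frac ms+2\lceil\log_2(n-1)\rceil+\frac{2n}{h}+\frac{2n}{v}+16+7\leq\log_2m+2\kappa+24.
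\end{equation*}

$(1)$ If $\cS$ is separating, each leaf contains at most one game. As $R(0)=0$, the sum in (\ref{eq tree}) is $\overline{R}(A)$.

$(2)$ Let $B$ be a problem that vanishes outside $\{(i,j),(j,i)\}$. Both $i$ and $j$ are essential, so each receives $||B||$. By anonymity, each other team receives $-||B||/(n-2)$. Thus $R(B)=CD(B)$, and in particular $\overline{R}=CD$. Whether or not $\cS$ is paired, each leaf is contained in a set $\{(i,j),(j,i)\}$. So the sum in (\ref{eq tree}) is $CD(A)$.
\end{proof}

\begin{corollary}\label{cor char}
$(1)$ Let $\cS$ be separating. A rule satisfies anonymity, homogeneity and additivity across $\cS$ if and only if it is a general rule.

$(2)$ Let $\kappa(\cS)<\infty$. A rule satisfies anonymity, essential team and additivity across $\cS$ if and only if it is concede-and-divide.
\end{corollary}

\begin{proof}
The rules named satisfy the axioms, by inspection of their formulas. Conversely, $\delta_{\cS}(R)=0$ gives $R=\overline{R}$ by Theorem \ref{th upper}. Now use Proposition \ref{prop gap}(1) in the first case and $\overline{R}=CD$ in the second.
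\end{proof}

\bigskip

Thus, for separating $\cS$, any list of axioms that includes $AN$, $HOM$ and $AD$ selects the same rules after $AD$ is replaced by $\cS$-$AD$. This applies to every characterization in BMT.\footnote{The conclusion does not depend on how the selected rules are parametrized. In Theorem 4 of the 2023 arXiv version of BMT, the parameters should also obey $\min\{x',y'\}\geq(1-\max\{x',y'\})/(n-1)$, as in their Theorem 3. This follows from $HOP$ or $AOP$ at $\boldsymbol{1}^e$.}

\begin{remark}
None of the axioms in Corollary \ref{cor char}(1) is redundant.

\upshape
The rule that gives $\min\{a_e,1\}$ to the host of each game $e$, and the rest of $a_e$ to its visitor, fails only $HOM$. The rules of Theorem \ref{th log} below fail only $\cS$-$AD$. The rule that gives everything to team 1 fails only $AN$.

Anonymity cannot in general be replaced by equal treatment of equals, or even by $OP$. Let $S$ be a cut in which each team plays at most $n-3$ games, such as one game or one matchday. Let $b(A)$ be the smallest of the numbers $a_e$ and $|a_e-a_{e'}|$, over distinct $e,e'\notin S$. Let $R$ be $ES$ followed by a transfer of $b(A)/4$ from team 2 to team 1.

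This rule is homogeneous. It is additive across $S$, since $b(A^S)=0$ and $b(A^{E\setminus S})=b(A)$. It is not additive, since $b$ vanishes on one-game problems but not on all problems. To check $OP$, fix $i\neq j$. The cut meets at most $2(n-3)$ of the $2(n-2)$ disjoint pairs $\{(i,k),(j,k)\}$ and $\{(k,i),(k,j)\}$, so one pair lies outside it. The hypothesis of $OP$ therefore gives $\alpha_i(A)-\alpha_j(A)\geq b(A)$. Hence $R_i(A)-R_j(A)\geq b(A)/2-2b(A)/4=0$.
\end{remark}

\section{Lower bounds from new families of rules}

We now show that Theorem \ref{th upper} and Corollary \ref{cor char} are essentially the best possible. Our rules have two components: one of the rules $ES$ and $CD$, and a transfer for each game that depends on the audiences of other games.

Let $f=(f_e)_{e\in E}$ be non-negative homogeneous functions of the problem. Assume that $f_{\sigma e}(\sigma A)=f_e(A)$ for each permutation $\sigma$, and that $f_e(A)=0$ whenever $a_e=0$. All the functions used below have these properties.

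\medskip\noindent\textbf{Tilted equal-split rule}, $ES^f$. For each game $e$, the host receives $(a_e+f_e(A))/2$ and the visitor receives $(a_e-f_e(A))/2$.

\medskip\noindent\textbf{Taxed concede-and-divide}, $CD^f$. Start from $CD(A)$. For each game $e$, the visitor pays $f_e(A)$, which is shared equally by the $n-2$ teams that do not play $e$.

\medskip
Both rules satisfy $AN$ and $HOM$. If $f_e(A)\leq a_e$ always holds, then $ES^f$ satisfies $NT$, $NN$, $MA$ and $WUB$. If $f_e(A)=0$ whenever the visitor of $e$ is essential, then $CD^f$ satisfies $ET$. Indeed, an essential team is then the host of every game with $f_e(A)>0$, so no transfer affects it.

For $R=CD^f$, the triangle inequality gives
\begin{equation}\label{eq defect}
\mu\left(R(A+A')-R(A)-R(A')\right)\leq\sum_{e}\left|f_e(A+A')-f_e(A)-f_e(A')\right|.
\end{equation}
For $R=ES^f$, the same holds with the right-hand side halved.

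To bound the gaps from below, divide $N$ into a set $X$ of $\lfloor n/2\rfloor$ teams and a set $Y$ of $\lceil n/2\rceil$ teams. Let $B$ be the problem with audience one on $X\times Y$ and zero elsewhere. Then $||B||=\lfloor n^2/4\rfloor\geq m/4$. The number
\begin{equation*}
\beta=f_e(B)-f_e(\boldsymbol{1}^e)
\end{equation*}
is the same for all $e\in X\times Y$. At $B$, compare what the teams in $X$ jointly receive under the rule and under its game-by-game version. The difference is $\beta||B||/2$ for $ES^f$, and $\beta||B||(|X|-1)/(n-2)$ for $CD^f$. Since $(|X|-1)/(n-2)\geq 1/3$,
\begin{equation}\label{eq gap}
\Delta(ES^f)\geq\frac{\beta}{2},\qquad\Delta(CD^f)\geq\frac{\beta}{3}.
\end{equation}

Finally, the \textit{mirror image} of $R$ is the rule $A\mapsto R(A^{\top})$, where $A^\top$ exchanges the audience of each game with that of its return game. This operation exchanges $L_1$ and $L_2$, and it preserves $L_3$, $\Delta$ and $\delta$. The defect of the mirror image across $\cS$ is the defect of $R$ across the family obtained by reversing all games. Reversal exchanges $h$ and $v$, and it preserves $s$, $\kappa$ and being paired. So the list $L_2$ needs no separate treatment.

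\bigskip

Our first lower bound concerns the full defect $\delta$. It therefore applies to every family of cuts at once.

\begin{theorem}\label{th log}
$(1)$ For each of the lists $L_1$ and $L_2$, there is a rule satisfying it with
\begin{equation*}
\Delta(R)\geq\frac18\quad\text{and}\quad\delta(R)\leq\frac{1}{8\log_2(m/5)}.
\end{equation*}

$(2)$ There is a rule satisfying $L_3$ with
\begin{equation*}
\Delta(R)\geq\frac13\quad\text{and}\quad\delta(R)\leq\frac{3}{\log_2(n/2)}.
\end{equation*}
\end{theorem}

\begin{proof}
A term with a zero coefficient in front of a logarithm is read as zero. For $p,p'\geq 0$, let
\begin{equation*}
J(p,p')=p\ln\frac{p+p'}{p}+p'\ln\frac{p+p'}{p'}.
\end{equation*}
Then $0\leq J(p,p')\leq(p+p')\ln 2$. To bound $\delta$, it suffices to consider nonzero problems $A$ and $A'$. We write $Z=A+A'$.

\medskip
$(1)$ On $[0,1]$, let $\varphi(x)=x\left(2-\ln(x+\frac1m)\right)$. Put $c=1/(4\ln(m/5))$ and take $R=ES^f$, where $f_e(0)=0$ and, for $A\neq 0$,
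\begin{equation*}
f_e(A)=c\,||A||\,\varphi\left(\frac{a_e}{||A||}\right).
\end{equation*}
We have $\varphi(0)=0$ and
\begin{equation*}
\varphi'(x)=2-\ln\left(x+\frac1m\right)-\frac{x}{x+1/m}\in[0,\,2+\ln m].
\end{equation*}
As $m\geq 20$, we also have $c(2+\ln m)\leq 1$. Thus, for fixed $A$, we can write $f_e(A)=\psi(a_e)$, where $\psi(0)=0$ and $0\leq\psi'\leq 1$. In particular, $0\leq f_e(A)\leq a_e$.

Let $i$, $j$ and $A$ satisfy the hypothesis of $HOP$. The shares $(a\pm\psi(a))/2$ are both nondecreasing in $a$. So $i$ receives at least as much as $j$ from the games against each third team. From their two mutual games, $i$ receives $\psi(a_{ij})-\psi(a_{ji})\geq 0$ more than $j$. Hence $R$ satisfies $L_1$.

Since $||B||\geq m/4$,
\begin{equation*}
\beta=c\left[\ln\left(1+\frac1m\right)-\ln\left(\frac{1}{||B||}+\frac1m\right)\right]\geq c\ln\frac m5=\frac14.
\end{equation*}
By (\ref{eq gap}), $\Delta(R)\geq 1/8$.

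For a function $g$ on $[0,1]$, let
\begin{equation*}
D_e(g)=||Z||\,g\left(\frac{z_e}{||Z||}\right)-||A||\,g\left(\frac{a_e}{||A||}\right)-||A'||\,g\left(\frac{a'_e}{||A'||}\right).
\end{equation*}
This expression is linear in $g$, and it is non-negative when $g$ is concave. Let $\eta(x)=-x\ln x$. The function $\varphi$ is concave, because $\varphi'$ is decreasing. So is $\eta-\varphi$, whose second derivative is $-1/(x(mx+1)^2)$. Thus $0\leq D_e(\varphi)\leq D_e(\eta)$. Moreover,
\begin{equation*}
\sum_eD_e(\eta)=J(||A||,||A'||)-\sum_eJ(a_e,a'_e)\leq||Z||\ln 2.
\end{equation*}
By the halved form of (\ref{eq defect}), $\delta(R)\leq(c\ln2)/2=1/(8\log_2(m/5))$.

\medskip
$(2)$ Let $\ell_j(A)=\ln(||A||/\alpha_j(A))$, and take $R=CD^f$ with
\begin{equation*}
f_{ij}(A)=\frac{a_{ij}\,\ell_j(A)}{\ln(n/2)}.
\end{equation*}
If $j$ is essential, then $\alpha_j(A)=||A||$ and $f_{ij}(A)=0$. So $R$ satisfies $L_3$. We have $f_e(\boldsymbol{1}^e)=0$, and $\ell_j(B)=\ln|Y|$ for $j\in Y$. Thus $\beta\geq 1$ and $\Delta(R)\geq 1/3$.

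When $\alpha_j(A)>0$,
\begin{equation*}
|\ell_j(Z)-\ell_j(A)|\leq\ln\frac{||Z||}{||A||}+\ln\frac{\alpha_j(Z)}{\alpha_j(A)},
\end{equation*}
and likewise for $A'$. Since $\sum_{i}a_{ij}\leq\alpha_j(A)$ and $\sum_j\alpha_j(Z)=2||Z||$, it follows that
\begin{align*}
\ln\frac n2\sum_e\left|f_e(Z)-f_e(A)-f_e(A')\right|
&\leq\sum_{(i,j)\in E}\Big(a_{ij}|\ell_j(Z)-\ell_j(A)|+a'_{ij}|\ell_j(Z)-\ell_j(A')|\Big)\\
&\leq J(||A||,||A'||)+\sum_jJ(\alpha_j(A),\alpha_j(A'))\\
&\leq 3||Z||\ln2.
\end{align*}
By (\ref{eq defect}), $\delta(R)\leq 3/\log_2(n/2)$.
\end{proof}

\bigskip

Our second lower bound shows that each of the three terms of $\kappa$ is needed, and so is the condition on return games.

\begin{theorem}\label{th kappa}
Let $\cS$ be any nonempty family of cuts.

$(1)$ For each of the lists $L_1$, $L_2$ and $L_3$, there is a rule satisfying it with
\begin{equation*}
\Delta(R)\geq\frac1{48}\quad\text{and}\quad\delta_{\cS}(R)\leq\frac{5}{\kappa}.
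\end{equation*}
In particular, this rule is additive across $\cS$ if $\kappa=\infty$.

$(2)$ If $\cS$ is paired, then for each of the lists $L_1$ and $L_2$ there is a rule satisfying it with $\Delta(R)\geq 1/12$ and $\delta_{\cS}(R)=0$.
\end{theorem}

\begin{proof}
$(1)$ We use three ways of declaring two distinct games to be \textit{neighbors}, written $e\sim e'$:
\begin{center}
(a) same host;\qquad (b) same visitor;\qquad (c) no team in common.
\end{center}
Each game has $d$ neighbors, where $d=n-2$ in (a) and (b), and $d=(n-2)(n-3)$ in (c). In each case, let
\begin{equation*}
f_e(A)=\frac{1}{4d}\sum_{e'\sim e}\min\{a_e,a_{e'}\}.
\end{equation*}
(Sums of pairwise minima are familiar from the Gini welfare function.) Clearly $0\leq f_e(A)\leq a_e$ and $f_e(\boldsymbol{1}^e)=0$.

\medskip\noindent\textit{The gap.} A game in $X\times Y$ has, respectively, $|Y|-1$, $|X|-1$ and $(|X|-1)(|Y|-1)=\lfloor(n-2)^2/4\rfloor$ neighbors in $X\times Y$. In each case this is at least $d/4$. So $\beta\geq 1/16$. By (\ref{eq gap}), both $ES^f$ and $CD^f$ have gap at least $1/48$.

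\medskip\noindent\textit{The defect.} For $S\in\cS$, only neighbors on opposite sides of $S$ contribute to the defect:
\begin{equation}\label{eq cross}
\sum_e\left|f_e(A)-f_e(A^S)-f_e(A^{E\setminus S})\right|=\frac1{2d}\sum_{\substack{e\in S,\ e'\notin S\\ e\sim e'}}\min\{a_e,a_{e'}\}.
\end{equation}
Suppose that $S$ has minority $r$ in a set $F$. Bounding each minimum by the audience of the game on the larger side, we get
\begin{equation*}
\sum_{e\in F\cap S,\ e'\in F\setminus S}\min\{a_e,a_{e'}\}\leq r\,||A^F||.
\end{equation*}
Apply this to the home games of each team in (a), to the away games of each team in (b), and to $E$ in (c). Then (\ref{eq cross}) is at most $||A||$ times, respectively,
\begin{equation*}
\frac{h}{2(n-2)}\leq\frac53\cdot\frac hn,\qquad
\frac{v}{2(n-2)}\leq\frac53\cdot\frac vn,\qquad
\frac{s}{2(n-2)(n-3)}\leq\frac53\cdot\frac sm.
\end{equation*}
One of $h/n$, $v/n$ and $s/m$ is at most $3/\kappa$. Choose the corresponding case. By (\ref{eq defect}), both $ES^f$ and $CD^f$ have defect at most $5/\kappa$ across $\cS$.

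\medskip\noindent\textit{The list $L_1$.} We only have to check that $R=ES^f$ satisfies $HOP$. Let $i$, $j$ and $A$ satisfy its hypothesis. Lower $a_{ij}$ to $a_{ji}$ and, for each $k\neq i,j$, lower $a_{ik}$ to $a_{jk}$ and $a_{ki}$ to $a_{kj}$. The resulting problem is invariant under the transposition of $i$ and $j$, so there $R_i=R_j$. Now restore the lowered audiences one at a time. We show that $R_i-R_j$ never decreases.

At every problem,
\begin{equation*}
2(R_i-R_j)=\alpha_i-\alpha_j+\sum_ec_ef_e.
\end{equation*}
Here $c_{ij}=2$ and $c_{ji}=-2$. For $k\neq i,j$, we have $c_{ik}=c_{kj}=1$ and $c_{ki}=c_{jk}=-1$. All other coefficients are zero.

Raising $a_e$ by $\varepsilon$ raises $f_e$ by an amount in $[0,\varepsilon/4]$. It raises $f_{e'}$ by an amount in $[0,\varepsilon/(4d)]$ for each $e'\sim e$, and it leaves the other functions unchanged. So $\sum_{e'}c_{e'}f_{e'}$ falls by at most $\varepsilon$. If $e$ is a game between $i$ and a third team, then $\alpha_i-\alpha_j$ rises by $\varepsilon$, which compensates for this. If $e=(i,j)$, then $\alpha_i-\alpha_j$ does not change. But in all three cases $(i,j)$ and its neighbors have non-negative coefficients, so the sum does not fall. This proves $HOP$.

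\medskip\noindent\textit{The list $L_3$.} In cases (a) and (c), the visitor of $e$ plays no neighbor of $e$. If that team is essential, all neighbors of $e$ have zero audience, and $f_e(A)=0$. So $CD^f$ satisfies $L_3$. In case (b), take instead the mirror image of the rule $CD^f$ from case (a). It satisfies $L_3$, its gap is at least $1/48$, and its defect across $\cS$ is at most $v/(2(n-2))\leq 5/\kappa$.

\medskip
$(2)$ Take $R=ES^f$ with $f_{ij}(A)=\min\{a_{ij}/2,\,a_{ji}\}$. Then $R_i(A)=\sum_{k\neq i}\rho(a_{ik},a_{ki})$, where
\begin{equation*}
2\rho(a,b)=a+b+\min\{a/2,b\}-\min\{b/2,a\}.
\end{equation*}
No cut in $\cS$ separates $(i,k)$ from $(k,i)$, and $\rho(0,0)=0$. Thus $\delta_{\cS}(R)=0$. The function $\rho$ is nondecreasing in each argument, and $\rho(a,b)\geq\rho(b,a)$ when $a\geq b$. This gives $HOP$, and hence $L_1$.

Finally, $\overline{R}=ES$. If $a_{12}=2$, $a_{21}=1$ and all other audiences are zero, team 1 receives $7/4$ from $R$ and $3/2$ from $ES$. The total revenue is $3$, so $\Delta(R)\geq 1/12$.
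\end{proof}

\bigskip

By Proposition \ref{prop gap}(2), each rule in Theorems \ref{th log} and \ref{th kappa} is at distance at least $1/96$ from every general rule, however large the league. Combining the three theorems gives our main conclusion.

\begin{corollary}\label{cor main}
$(1)$ Let $L$ be a sublist of $L_1$ or of $L_2$ that contains $AN$ and $HOM$. Then $L$ and $\cS$-$AD$ select the same rules as $L$ and $AD$ if and only if $\cS$ is separating.

$(2)$ The axioms $AN$, $ET$ and $\cS$-$AD$ characterize concede-and-divide if and only if $\kappa<\infty$.

$(3)$ If $\cS$ is not separating, then $K(\cS)=\infty$. If it is separating, then
\begin{equation*}
\max\left\{\log_2m-3,\ \frac{\kappa}{240}\right\}\leq K(\cS)\leq\log_2m+2\kappa+24.
\end{equation*}
The same holds if $K(\cS)$ is computed over the rules satisfying $L_1$, or over those satisfying $L_2$.

$(4)$ If $\kappa<\infty$, the factor computed over the rules satisfying $L_3$ obeys the same two bounds, with $\frac19\log_2(n/2)$ in place of $\log_2m-3$.
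\end{corollary}

\begin{proof}
In $(1)$ and $(2)$, sufficiency is Corollary \ref{cor char}. Necessity follows from Theorem \ref{th kappa}, because a rule with a positive gap is not additive. The same rules show that $K(\cS)=\infty$ when $\cS$ is not separating. The upper bounds in $(3)$ and $(4)$ are Theorem \ref{th upper}. The lower bounds follow from Theorems \ref{th log} and \ref{th kappa}, since $\delta_{\cS}\leq\delta$, $\log_25<3$ and $48\cdot5=240$.
\end{proof}

\bigskip

We finally return to interim settlements. Let $n$ be even. A \textit{calendar} divides $E$ into a sequence of $2(n-1)$ matchdays, on each of which every team plays once, so that any two teams meet exactly once in the first $n-1$ matchdays. Let $S_t$ be the set of games of the first $t$ matchdays.

\begin{corollary}\label{cor calendar}
For each even $n\geq 6$, each calendar and each $1\leq t\leq n-1$, the family $\{S_t\}$ is separating and
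\begin{equation*}
\max\left\{\log_2m-3,\ \frac{n}{120\,t}\right\}\leq K(\{S_t\})\leq\log_2m+\frac{36n}{t}+24.
\end{equation*}
In particular, $\log_2m-3\leq K(\{S_{n-1}\})\leq\log_2m+68$.
\end{corollary}

\begin{proof}
The cut $S_t$ never contains a game together with its return game, so the family is not paired. By Corollary \ref{cor main}, it suffices to show that $2n/t\leq\kappa\leq18n/t$. We have $s=nt/2$, so $m/s\leq 2n/t$. Each team plays $t$ games in $S_t$, so $h,v\leq t$. It remains to prove $h\geq t/8$; the proof for $v$ is the same.

Let $W$ be the set of teams that host more than $h$ games in $S_t$. By the definition of $h$, each of them has at most $h$ home games outside $S_t$. So each hosts at least $|W|-1-h$ games in $S_t$ against members of $W$. But $S_t$ has at most $|W|(|W|-1)/2$ games within $W$. Thus $|W|\leq2h+1$. Counting the games in $S_t$ by their hosts,
\begin{equation*}
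\frac{nt}{2}\leq(2h+1)(n-1)+nh\leq(3h+1)n,
\end{equation*}
so $t\leq6h+2$. If $h=0$, at most one team would host a game in $S_t$, whereas the first matchday has $n/2$ hosts. Hence $h\geq1$ and $t\leq8h$.
\end{proof}

\bigskip

Consequently, one settlement in the first half of the season attains the optimal order $\log n$ exactly when the number of matchdays before it has order at least $n/\log n$. The choice of calendar affects only the constants.

\section{Conclusion}

We have measured how much additivity across cuts of the season is needed to characterize anonymous and homogeneous broadcasting rules in leagues with at least five teams.

If the axiom holds exactly, very little is needed. A family of cuts fails in only three cases: it always keeps the home games of each team together, it always keeps the away games of each team together, or it always keeps each game with its return game. For concede-and-divide, only the first two cases matter.

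If the axiom holds approximately, the worst-case error is multiplied by a factor of order $\log n+\kappa$, and the other axioms in the four theorems of BMT do not reduce that order. The mid-season cut is optimal up to an additive constant, even in comparison with full additivity.

We have not optimized the numerical constants, so the bounds describe growth with the size of the league rather than precise values for a given one. Leagues with three or four teams are not covered. Neither do the lower bounds cover the full order preservation axiom, as opposed to its home and away versions. Determining the amplification factor under that axiom remains open.

\begin{thebibliography}{99}

\bibitem{bm20a} Berganti\~{n}os, G., Moreno-Ternero, J.D. (2020a). Sharing the revenues from broadcasting sport events. \textit{Management Science} 66, 2417--2431.

\bibitem{bm20b} Berganti\~{n}os, G., Moreno-Ternero, J.D. (2020b). Allocating extra revenues from broadcasting sports leagues. \textit{Journal of Mathematical Economics} 90, 65--73.

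\bibitem{bm23a} Berganti\~{n}os, G., Moreno-Ternero, J.D. (2023a). Decentralized revenue sharing from broadcasting sports. \textit{Public Choice} 194, 27--44.

\bibitem{bm23b} Berganti\~{n}os, G., Moreno-Ternero, J.D. (2023b). Anonymity in sharing the revenues from broadcasting sports leagues. arXiv:2303.17897.

\bibitem{bm26} Berganti\~{n}os, G., Moreno-Ternero, J.D. (2026). The economics of sportscast revenue sharing. arXiv:2601.02039.

\bibitem{bhl} Blum, A., Hellerstein, L., Littlestone, N. (1995). Learning in the presence of finitely or infinitely many irrelevant attributes. \textit{Journal of Computer and System Sciences} 50, 32--40.

\bibitem{ccp} Cabello S\'{a}nchez, F., Castillo, J.M.F., Papini, P.L. (2005). Seven views on approximate convexity and the geometry of $K$-spaces. arXiv:math/0505291.

\bibitem{ce} Chambers, C.P., Echenique, F. (2025). Decision theory and the ``almost implies near'' phenomenon. arXiv:2502.07126.

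\bibitem{dfgm} Dagan, Y., Filmus, Y., Gabizon, A., Moran, S. (2017). Twenty (simple) questions. \textit{Proceedings of the 49th ACM Symposium on Theory of Computing}, 9--21.

\bibitem{kp} Kalton, N.J., Peck, N.T. (1979). Twisted sums of sequence spaces and the three space problem. \textit{Transactions of the American Mathematical Society} 255, 1--30.

\bibitem{kf} Kub\v{e}na, A.A., Franek, P. (2012). Symmetries of quasi-values. arXiv:1207.4738.

\bibitem{kn} Kupfer, R., Nisan, N. (2022). Finding a hidden edge. arXiv:2207.02344.

\bibitem{la} Laczkovich, M. (1999). The local stability of convexity, affinity and of the Jensen equation. \textit{Aequationes Mathematicae} 58, 135--142.

\bibitem{ri} Ribe, M. (1979). Examples for the nonlocally convex three space problem. \textit{Proceedings of the American Mathematical Society} 73, 351--355.

\end{thebibliography}

\end{document}
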